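# Learned Regularization for Inverse Problems: Exact Noise Conditions in and beyond the Spectral Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how the training noise must be related to the measurement noise for supervised learning to yield a convergent regularization of a compact linear inverse problem. For linear spectral filters we replace the sufficient condition of Burger and Kabri by a weaker one that is also necessary. For nonlinear spectral filters, training at the scale of the real noise succeeds for all priors exactly when the training noise has at least Cauchy tails.

We then drop the spectral architecture. For a generic prior, the unconstrained minimizer of the training loss does not converge, even on noise-free data. Our main result identifies, for Gaussian training noise, the exact condition under which pre-processing the measurements can restore convergence. If it holds, one explicit pre-processing works for all architectures. If it fails, none works, even for the exact minimizer.

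## 1 Introduction

Learned reconstruction methods are often trained on simulated measurements. The training noise is then chosen by the user and rarely coincides with the noise in the application. Experiments suggest that Gaussian training noise also protects against other perturbations [12]. Regularization theory asks for a precise version of this: continuous reconstruction operators for the infinite-dimensional problem whose error vanishes with the noise level, uniformly over a class of noise distributions.

For the optimal linear spectral filters of [7], convergence was proved in [14] when training noise and problem noise agree. Burger and Kabri [5, Theorem 2] extended this to a-priori rules. They showed that it suffices if, in every singular direction, the variance of the problem noise is at most a constant times that of the training noise. In particular, white training noise of level $\delta$ covers all noise of level $\delta$. They expected this relation to persist for more complex architectures.

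The subsequent work [6] adds convergence rates and adversarial training for the spectral architecture and discusses frames. Non-diagonal linear regularizers are learned in [1] for a fixed noise model, and learned nonlinear filters are analyzed in [10] under structural conditions on the filters. A misspecified noise level in Tikhonov schemes is studied in [3], while [20] replaces the training loss by a worst case over noise models. We are not aware of earlier necessary and sufficient conditions on the training noise.

In this paper we give such conditions. Theorem 1 characterizes convergence of the linear filters and contains Theorems 1 and 2 of [5]. Theorem 2 treats unrestricted nonlinear filters. Theorem 3 shows that the relation of [5] does not carry over to unconstrained architectures. Theorem 4, our main result, gives the relation that replaces it: the *sum* of the variance ratios over the informative singular directions has to stay bounded.

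Several ideas are borrowed. Averaging a learned map over Gaussian perturbations is randomized smoothing [8], which was used for image reconstruction in [16]. Lemma 4 adapts its known change-of-measure and Lipschitz estimates [15, 19]. Light atoms that dominate local averages go back to Preiss's counterexample to the differentiation theorem [18] (see also [9]), and category arguments for the inconsistency of Bayes estimators go back to Freedman [11].

We fix the setting in Section 2 and then consider spectral filters (Section 3), unconstrained architectures (Section 4) and pre-processing (Section 5). Section 6 compares the results.

## 2 Convergence under Mismatched Noise

We use the framework of [5], with a class of problem noise that may depend on the singular direction.

### 2.1 Forward operator and data

Let $A:X\to Y$ be a compact linear operator with infinite-dimensional range between real separable Hilbert spaces. Let $\{\sigma_n;u_n,v_n\}$ be its singular system, with $\sigma_n$ nonincreasing. Writing $x_n=\langle x,u_n\rangle$ and $y_n=\langle y,v_n\rangle$, we read $y=Ax+\epsilon$ as
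$$y_n=\sigma_nx_n+\epsilon_n .$$
The noise is a random sequence independent of $x$, and it need not be square summable. We put $X_0=N(A)^\perp$ and $U_N=\operatorname{span}\{u_1,\dots,u_N\}$, and denote the closed unit ball of $X_0$ by $B$.

**Assumption 1.** The prior $\pi$ is a distribution on $X_0$ with $\Pi_n=\mathbb E_\pi[x_n^2]>0$ for all $n$ and $\sum_n\Pi_n<\infty$.

### 2.2 Problem noise and training noise

Let $\Delta_n(\nu)=\mathbb E_\nu[\epsilon_n^2]$. The problem noise belongs to
$$\Phi_\delta=\{\nu\text{ centered}\mid \Delta_n(\nu)\le d_n\text{ for all }n\},$$
where each $d_n=d_n(\delta)\in[0,\infty)$ tends to zero with $\delta$. The *standard class* $d_n=\delta^2$ consists of all centered noise of level at most $\delta$ in the sense of [5].

The training noise $\eta\sim\mu(\delta)$ does not depend on the prior. In Sections 3.1 and 5 it is centered, with finite variances $t_n=t_n(\delta)$ that tend to zero for each $n$. It is *white of level $\tau$* if $t_n=\tau^2$ for all $n$.

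**Definition 1.** A family of reconstruction operators $R_\delta$ is *convergent over $\pi$* if
$$\sup_{\nu\in\Phi_\delta}\mathbb E_{x\sim\pi,\,\epsilon\sim\nu}\|R_\delta(Ax+\epsilon)-x\|^2\longrightarrow0\qquad(\delta\to0).\tag{1}$$
It is *convergent at $x$* if (1) holds with $\pi$ replaced by the point mass at $x$. It is a *regularization* if each $R_\delta$ is continuous on $Y$.

## 3 Supervised Learning of Spectral Filters

### 3.1 Linear filters

The linear spectral filter with the smallest mean squared training error is
$$R^{\rm lin}_{\delta,\pi}(y)=\sum_n\frac{\sigma_n\Pi_n}{\sigma_n^2\Pi_n+t_n}\,y_nu_n.\tag{2}$$
By [5, Lemma 1], it is continuous if and only if $t_n\ge c\,\sigma_n\Pi_n$ for some $c>0$ and all large $n$. Its convergence is decided by the directions
$$J_L(\delta)=\{n\mid \sigma_n^2d_n>L\,t_n(\sigma_n^2+t_n)\}.$$

**Theorem 1 (Convergence of linear filters).** *The following are equivalent.*

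1. *For every $\pi$ satisfying Assumption 1, $R^{\rm lin}_{\delta,\pi}$ is convergent at every $x\in X_0$.*
2. *For every such $\pi$, $R^{\rm lin}_{\delta,\pi}$ is convergent over $\pi$.*
3. *It holds that*
$$\lim_{L\to\infty}\limsup_{\delta\to0}\sum_{n\in J_L(\delta)}\frac{d_n}{\sigma_n^2}=0.\tag{3}$$

*Proof.* The supremum over $\Phi_\delta$ of the mean squared error at $x$ equals
$$\sum_n\Big(\frac{t_n}{\sigma_n^2\Pi_n+t_n}\Big)^2x_n^2+\sum_nV_n,\qquad V_n=\frac{d_n}{\sigma_n^2}\Big(\frac{\sigma_n^2\Pi_n}{\sigma_n^2\Pi_n+t_n}\Big)^2.$$
The first series and its average over $\pi$ tend to zero by dominated convergence. So statements 1 and 2 both say that $\sum_nV_n\to0$ for every prior.

Assume (3). We always have $V_n\le d_n/\sigma_n^2$. For $n\notin J_L$ we also have
$$V_n\le L\Pi_n\,\frac{t_n}{\sigma_n^2\Pi_n+t_n}\,\frac{\Pi_n(\sigma_n^2+t_n)}{\sigma_n^2\Pi_n+t_n}\le L\Pi_n\max\{1,\Pi_n\}.$$
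Hence $\sum_{n\notin J_L}V_n\to0$ by dominated convergence. Letting $L\to\infty$ in the remaining sum gives $\sum_n V_n\to0$.

Now suppose that (3) fails. Then there are $c\in(0,1]$, a sequence $\delta_j\to0$ and finite sets $S_j\subset J_{4^j}(\delta_j)$ with $\sum_{S_j}d_n/\sigma_n^2\ge c$. Here and below, quantities attached to $S_j$ are evaluated at $\delta_j$. Choose $S_j$ minimal under inclusion and define $\Pi^{(j)}$, vanishing outside $S_j$, as follows.

- If $S_j=\{n\}$, put $\Pi_n^{(j)}=2^{-j}$. Since $\sigma_n^2d_n>4^jt_n^2$, every $\Pi_n\ge2^{-j}$ gives
$$V_n\ge\tfrac14\min\{d_n/\sigma_n^2,\ \Pi_n^2\sigma_n^2d_n/t_n^2\}\ge c/4,$$
where the second entry is infinite if $t_n=0$.
- Otherwise, minimality gives $\sum_{S_j}d_n/\sigma_n^2<2c$. Put $\Pi^{(j)}_n=t_n/\sigma_n^2\le4^{-j}d_n/\sigma_n^2$ on $S_j$. Every positive sequence $\Pi\ge\Pi^{(j)}$ gives $\sum_{S_j}V_n\ge c/4$.

In both cases $\sum_n\Pi_n^{(j)}\le2^{-j}$. Therefore $\Pi_n=2^{-n}+\sum_j\Pi_n^{(j)}$ is summable. It is realized by $x=\sum_n\pm\sqrt{\Pi_n}\,u_n$ with random signs. For this prior, $\sum_nV_n\ge c/4$ at every $\delta_j$. ∎

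The hypothesis of [5, Theorem 2] gives $d_n\le c\,t_n$, so that $J_c$ is empty. Taking $t_n=d_n=\Delta_n(\nu^\delta)$ for an arbitrary selection $\nu^\delta$ recovers [5, Theorem 1].

Condition (3) is strictly weaker. For the standard class and $t_n=\delta\min\{\delta,\sigma_n\}$, the set $J_1$ is empty and (2) is continuous, although $d_n/t_n\to\infty$ as $n\to\infty$. The training noise may thus decay faster than the problem noise.

The post-processing, proximal map and source condition approaches of [5] all have the form (2) with modified $t_n$, so Theorem 1 applies to them as well.

### 3.2 Nonlinear filters

We now allow an arbitrary scalar function in each singular direction and consider the standard class. Let $f$ be a positive, continuous, even probability density that is nonincreasing on $[0,\infty)$. We train with noise for which each $\eta_n/\delta$ has density $f$. If $\pi_n$ denotes the law of $x_n$, the training loss is minimized by the conditional means
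$$R^{\rm nl}_{\delta,\pi}(y)=\sum_ng_n(y_n)u_n,\qquad g_n(s)=\frac{\int z\,f\big((s-\sigma_nz)/\delta\big)\,\pi_n(dz)}{\int f\big((s-\sigma_nz)/\delta\big)\,\pi_n(dz)}.\tag{4}$$
The relevant property of the training noise is
$$\liminf_{s\to\infty}s^2f(s)>0.\tag{5}$$

**Lemma 1 (Continuity).** *Under Assumption 1 and (5), there is a constant $C$, depending only on $f$, such that*
$$g_n(s)^2\le C\big(\Pi_n+s^2\min\{\Pi_n/\delta^2,\ 1/\sigma_n^2\}\big).\tag{6}$$
*In particular, $R^{\rm nl}_{\delta,\pi}:Y\to X$ is continuous.*

*Proof.* By (5), $f(s)\ge cf(0)/(1+s^2)$ for some $c>0$. Let $z\sim\pi_n$ and $\omega=(s-\sigma_nz)/\delta$. Applying Jensen's inequality twice gives
$$g_n(s)^2\le\frac{f(0)\Pi_n}{\mathbb Ef(\omega)}\le\frac{\Pi_n}{c}(1+\mathbb E\omega^2)\le\frac{\Pi_n}{c}\Big(1+\frac{2s^2}{\delta^2}+\frac{2\sigma_n^2\Pi_n}{\delta^2}\Big).$$
This proves (6) if $\sigma_n^2\Pi_n\le\delta^2$.

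Since $f(\omega)$ is a nonincreasing function of $\omega^2$, Chebyshev's association inequality gives $\mathbb E[\omega^2f(\omega)]\le\mathbb E[\omega^2]\,\mathbb E[f(\omega)]$. Hence
$$|s-\sigma_ng_n(s)|\le\delta(\mathbb E\omega^2)^{1/2}\le|s|+\sigma_n\sqrt{\Pi_n}.$$
Thus $|g_n(s)|\le2|s|/\sigma_n+\sqrt{\Pi_n}$, which proves (6) in the other case.

Each $g_n$ is continuous, and by (6) the series (4) converges uniformly on bounded subsets of $Y$. ∎

**Theorem 2 (Convergence of nonlinear filters).** *The family $R^{\rm nl}_{\delta,\pi}$ is convergent over $\pi$ for every $\pi$ satisfying Assumption 1 if and only if (5) holds. In that case it is also convergent at every $x\in X_0$ with*
$$\liminf_{h\downarrow0}\frac{\pi_n([x_n-h,x_n+h])}{h}>0\quad\text{for all }n.\tag{7}$$
*This includes $\pi$-almost every $x$. It includes every $x\in X_0$ if all $\pi_n$ have positive continuous densities.*

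*Proof.* Assume (5). By (6), there is a constant $C'$ with
$$|g_n(\sigma_nx_n+\epsilon_n)-x_n|^2\le C'\big(\Pi_n+x_n^2+\epsilon_n^2\min\{\Pi_n/\delta^2,1/\sigma_n^2\}\big).\tag{8}$$
The expectation of the right-hand side is at most $C'(2\Pi_n+x_n^2)$. This is summable and independent of $\delta$ and $\nu$, so it suffices to treat one fixed $n$. We do so as in kernel regression (cf. [13]).

Let $x$ satisfy (7), fix $T,r>0$ and suppose that $|\epsilon_n|\le T\delta$. For small $\delta$, the denominator in (4) at $s=\sigma_nx_n+\epsilon_n$ is at least
$$f(T+\sigma_n)\,\pi_n([x_n-\delta,x_n+\delta])\ge c'\delta$$
with $c'>0$. Splitting the numerator at $|z-x_n|=r$ yields
$$|g_n(s)-x_n|\le r+\frac{f(\sigma_nr/\delta-T)}{c'\delta}\int|z-x_n|\,\pi_n(dz).$$
The last term tends to zero, because a monotone integrable $f$ satisfies $f(s)=o(1/s)$. So the error tends to zero uniformly on $\{|\epsilon_n|\le T\delta\}$. By (8), the complementary event contributes at most $C'(\Pi_n+x_n^2)/T^2+C'\delta^2/\sigma_n^2$. Letting $\delta\to0$ and then $T\to\infty$ proves convergence at $x$.

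The symmetric derivative of Lebesgue measure with respect to $\pi_n$ exists and is finite $\pi_n$-almost everywhere [17, Theorem 2.12]. Hence (7) holds almost surely, and dominated convergence gives convergence over $\pi$.

If (5) fails, choose $a_n\ge1$ with $p_n:=f(a_n)/f(0)\le2^{-n}a_n^{-2}$. Let the $x_n$ be independent, equal to $a_n$ with probability $p_n$ and zero otherwise. Then $0<\Pi_n\le2^{-n}$.

For $\delta=\sigma_n$, let $\epsilon=\pm\delta a_nv_n$ with probability $1/(2a_n^2)$ each, and $\epsilon=0$ otherwise. This noise lies in $\Phi_\delta$, and
$$g_n(\delta a_n)=\frac{a_np_nf(0)}{p_nf(0)+(1-p_n)f(a_n)}\ge\frac{a_n}2.$$
The event $\{x_n=0,\ \epsilon_n=\delta a_n\}$ therefore contributes at least $(1-p_n)/8\ge1/16$ to the error, for every $n$. ∎

Cauchy training noise of scale $\delta$ thus handles all problem noise of level $\delta$. No density $f$ of finite variance does.

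## 4 Supervised Learning without Constraints

We next admit all Borel maps of the first $M=M(\delta)$ measured coefficients, where $M(\delta)\to\infty$ at an arbitrary speed. Put $A_Mx=(\sigma_nx_n)_{n\le M}$, and suppose that $(\eta_n)_{n\le M}$ has a positive continuous density $K_\delta$.

Let $\mathcal P$ be the set of priors on $B$ with the Wasserstein metric $W_1$. This metric is complete and induces weak convergence. For $\pi\in\mathcal P$, the unique continuous minimizer of the training loss $\mathbb E\|F(A_Mx+\eta)-x\|^2$ is the posterior mean
$$F_{\delta,\pi}(y)=\frac{\int x'K_\delta(y-A_Mx')\,\pi(dx')}{\int K_\delta(y-A_Mx')\,\pi(dx')}\in B.\tag{9}$$
Integrating a bounded, jointly continuous function against a weakly continuous family of probability measures preserves continuity. Hence (9) is jointly continuous in $(y,\pi)$, and the bias
$$e^0_\delta(\pi)=\mathbb E_{x\sim\pi}\|F_{\delta,\pi}(A_Mx)-x\|^2$$
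is continuous on $\mathcal P$. Since zero noise belongs to $\Phi_\delta$, convergence over $\pi$ requires $e_\delta^0(\pi)\to0$.

We ask that the training noise vanishes in the following sense. Integrals over subsets of $U_N$ refer to Lebesgue measure.

**Assumption 2.** For all $N\in\mathbb N$ and $r\in(0,1)$, the function $k_\delta=K_\delta\circ A_M$ satisfies, for all sufficiently small $\delta$,
$$\int_{2B\cap U_N}k_\delta^2\le2\int_{rB\cap U_N}k_\delta^2.\tag{10}$$

This holds if the $\eta_n$ are independent, tend to zero in probability, and have densities with the shape required of $f$ in Section 3.2. The densities may vary with $n$ and $\delta$. Indeed, $k_\delta$ factorizes on $U_N$, and for $b>0$ the density $f$ of $\eta_n$ satisfies
$$\int_{|s|>b}f^2\le\frac{\mathbb P(|\eta_n|>b)}{2b},\qquad\int_{|s|\le b}f^2\ge\frac{\mathbb P(|\eta_n|\le b)^2}{2b}.$$
In particular, independent Gaussian or Cauchy coefficients with arbitrary vanishing scales are covered.

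### 4.1 Perturbation of the prior

Call $p\in\mathcal P$ *simple* if it consists of finitely many atoms, all of norm less than one and contained in some $U_N$. Simple priors are dense in $\mathcal P$. We put $w(\pi)=\pi(\|x\|<1/2)$. For simple $p$, let $p_{\min}$ be the smallest mass of an atom. If $w(p)>0$, let $p^\circ$ be $p$ conditioned on $\|x\|<1/2$.

**Lemma 2.** *Let $e_\delta:\mathcal P\to[0,\infty)$ be continuous, for $\delta$ in a set of positive numbers accumulating at zero, and let $c>0$. Suppose that for every simple $p$ with $w(p)>0$ and every sufficiently small $r>0$ there are $\delta<r$ and $\pi\in\mathcal P$ with*
$$W_1(\pi,p)\le3r,\qquad e_\delta(\pi)\ge c\,w(p).$$
*Then $\{\pi\mid e_\delta(\pi)\to0\}$ is meagre.*

*Proof.* The sets $O_j=\{w>1/j\}$ are open and their union is dense. The sets
$$C_{j,l}=\{\pi\mid e_\delta(\pi)\le c/j\text{ for all }\delta<1/l\}$$
are closed. Every $\pi$ with $e_\delta(\pi)\to0$ lies outside $\bigcup_jO_j$ or in some $C_{j,l}\cap O_j$.

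If $C_{j,l}\cap O_j$ were somewhere dense, it would contain a nonempty open set, and hence a ball around a simple $p$. The hypothesis would give $\pi$ in this ball and $\delta<1/l$ with $e_\delta(\pi)>c/j$, a contradiction. ∎

The next lemma provides a distribution whose samples are, as measured by the likelihood, much closer to the origin than to each other. It rests on the sharp Young inequality [2, 4]: for nonnegative functions on $\mathbb R^N$,
$$\iint f_1(z)f_2(z-z')f_3(z')\,dz\,dz'\le\theta\prod_{i=1}^3\|f_i\|_{L^{3/2}},\qquad\theta=(3/4)^{N/2}.\tag{11}$$

**Lemma 3.** *Suppose that (10) holds for given $N,r,\delta$. Let $k=k_\delta$ on $2B\cap U_N$ and $k=0$ elsewhere on $U_N$. Then there are $s>0$ and a probability measure $q$ on $\{z\in rB\cap U_N\mid k(z)>s\}$ such that*
$$\iint k(z-z'+\zeta)\,q(dz)\,q(dz')\le8\theta^{3/4}s\qquad\text{for all }\zeta\in U_N.\tag{12}$$

*Proof.* Put $G_s=\{k>s\}$ and $E_s=G_s\cap rB$, and let
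$$Z=\int_0^\infty s|G_s|\,ds=\tfrac12\int k^2.$$
By (10), $\int_0^\infty s|E_s|\,ds\ge Z/2$. Define
$$\psi(s)=\int_0^\infty\min\big\{|E_s|,\ \theta|E_s|^{1/3}|G_v|^{2/3}\big\}\,dv.$$
If $q$ is uniform on $E_s$, the layer-cake formula and (11) bound the left-hand side of (12) by $\psi(s)/|E_s|$, for every $\zeta$.

Hölder's inequality gives $\int_0^\infty s|G_s|^{1/3}|G_{\lambda s}|^{2/3}\,ds\le\lambda^{-4/3}Z$. Substituting $v=\lambda s$, we obtain
$$\int_0^\infty\psi(s)\,ds\le Z\int_0^\infty\min\{1,\theta\lambda^{-4/3}\}\,d\lambda=4\theta^{3/4}Z\le8\theta^{3/4}\int_0^\infty s|E_s|\,ds.$$
Hence some $s$ with $|E_s|>0$ satisfies $\psi(s)\le8\theta^{3/4}s|E_s|$. ∎

### 4.2 The bias

**Theorem 3 (Generic failure of convergence).** *Under Assumption 2, the set of $\pi\in\mathcal P$ with $e^0_\delta(\pi)\to0$ is meagre. In particular, there are bounded priors satisfying Assumption 1 over which $F_{\delta,\pi}$ is not convergent, however small the $d_n$ are.*

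*Proof.* We verify the hypothesis of Lemma 2. Let $p$ be simple with $w(p)>0$, and let $r\le1/2$ satisfy $\|a\|+r\le1$ for all atoms $a$. Choose $N$ so large that $U_N$ contains the atoms and $16\theta^{3/4}\le rp_{\min}$. Then choose $\delta<r$ with $M\ge N$ and (10), and take $s,q$ from Lemma 3. Put
$$\pi=(1-r)\,p*q+r\,\omega,$$
where $\omega$ is the law of $a+\frac12u_{M+1}$ for $a\sim p^\circ$. Then $\pi\in\mathcal P$ and $W_1(\pi,p)\le3r$.

Fix an atom $a$ of $p^\circ$, draw $z\sim q$, and evaluate (9) at $y=A_M(a+z)$. Since $A_Mu_{M+1}=0$, the component $r\omega$ contributes at least $rp_{\min}k(z)\ge rp_{\min}s$ to the denominator. By (12), the contribution of the other component has expectation at most $8\theta^{3/4}s\le rp_{\min}s/2$.

By Markov's inequality, with probability at least $1/2$ the component $r\omega$ carries at least half of the posterior mass. The reconstruction then has $u_{M+1}$-coefficient at least $1/4$, while that of $a+z$ is zero. Thus
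$$e_\delta^0(\pi)\ge(1-r)\,w(p)\cdot\tfrac12\cdot\tfrac1{16}\ge w(p)/64,$$
and Lemma 2 applies. The last assertion follows from Baire's theorem, since each set $\{\Pi_n>0\}$ is open and dense in $\mathcal P$. ∎

**Remark 1.** The finite input dimension does not cause this failure. For white Gaussian training noise and $M=\infty$, Bayes' formula at exact data uses $k_\delta(x)=\exp(-\|Ax\|^2/2\tau^2)$. In the proof, replace $u_{M+1}$ by any $u_n$ with $n>N$ and $\sigma_n\le\tau$. The weight of $\omega$ is then multiplied by at least $e^{-1/8}$, which is absorbed by requiring $32\theta^{3/4}\le rp_{\min}$.

## 5 Regularization by Pre-Processing

We now ask whether convergence can be restored by modifying the measurements before the learned map is applied. In this section the training noise has independent Gaussian coefficients with variances $t_n>0$. For $L\ge1$ we define
$$I_L=\{n\mid\sigma_n^2>L\,t_n\},\qquad\kappa_L(\delta)=\sum_{n\in I_L}\frac{d_n}{t_n}.$$
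We assume $I_1\subset\{1,\dots,M\}$, so that the input contains all directions that stand out from the training noise. On $\mathbb R^M$ we use the norm $|y|_t^2=\sum_{n\le M}y_n^2/t_n$ and its inner product.

**Definition 2.** A *pre-processing* is a family of Markov kernels $Q_\delta$ from $\mathbb R^{\mathbb N}$ to $\mathbb R^M$ such that $y\mapsto Q_\delta(y,\cdot)$ is weakly continuous on $Y$. It may depend on $A$ and on both noise models, but not on the prior. For a bounded Borel map $F:\mathbb R^M\to X$ we put
$$F^Q(y)=\int F(\tilde y)\,Q_\delta(y,d\tilde y).$$

This includes continuous deterministic denoisers, linear or not, as well as randomized procedures.

### 5.1 Cut-off and added noise

Let $P_Ly\in\mathbb R^M$ keep the coefficients in $I_L$ and set the others to zero. Adding fresh training noise to $P_Ly$ is a pre-processing, which turns $F$ into
$$\bar F(y)=\mathbb E_\eta\,F(P_Ly+\eta).\tag{13}$$

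**Lemma 4 (Continuity and transfer of errors).** *For every bounded Borel map $F$, the map $\bar F$ is Lipschitz continuous on $Y$. For all $x,z\in X$, $s>0$ and $\nu\in\Phi_\delta$,*
$$\mathbb P_{\epsilon\sim\nu}\Big(\|\bar F(Ax+\epsilon)-z\|^2>e^s\,\mathbb E_\eta\|F(A_Mx+\eta)-z\|^2\Big)\le\frac{\kappa_L+L\|x\|^2}{s}.\tag{14}$$

*Proof.* For $\beta\in\mathbb R^M$, the law of $\eta+\beta$ has density $D_\beta=\exp(\langle\eta,\beta\rangle_t-|\beta|_t^2/2)$ with respect to that of $\eta$. We have $\mathbb ED_\beta^2=\exp|\beta|_t^2$, and Pinsker's inequality gives $\mathbb E|D_\beta-1|\le|\beta|_t$. The latter yields
$$\|\bar F(y)-\bar F(y')\|\le\sup\|F\|\cdot|P_L(y-y')|_t.$$

Write $P_L(Ax+\epsilon)=A_Mx+\beta$, where $\beta_n=\epsilon_n$ for $n\in I_L$ and $\beta_n=-\sigma_nx_n$ otherwise. By the Cauchy–Schwarz inequality,
$$\|\bar F(Ax+\epsilon)-z\|^2=\big\|\mathbb E_\eta[(F(A_Mx+\eta)-z)D_\beta]\big\|^2\le e^{|\beta|_t^2}\,\mathbb E_\eta\|F(A_Mx+\eta)-z\|^2.$$
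Since $\mathbb E_\nu|\beta|_t^2\le\kappa_L+L\|x\|^2$, Markov's inequality gives (14). ∎

### 5.2 An obstruction for every pre-processing

Data $A(a+h)$ may come from $a$ with noise $Ah$, or from $a+h$ without noise. Whatever a pre-processing returns, the midpoint $a+h/2$ is much more likely than one of these two explanations once $|A_Mh|_t$ is large. The next lemma exploits this.

**Lemma 5.** *Suppose that along a sequence $\delta\to0$ there are numbers $H\to\infty$ and nonempty finite sets $\mathcal H=-\mathcal H\subset U_M$ such that*

- *$|A_Mh|_t=H$ for all $h\in\mathcal H$, and $\#\mathcal H\le e^{H^2/16}$;*
- *$\max_{h\in\mathcal H}\|h\|\to0$, and $H^2t_n\to0$ for each $n$.*

*Let $\nu_\delta$ be the uniform distribution on $A\mathcal H$. Then for every pre-processing there is $\pi\in\mathcal P$ over which the mean squared error of $F^Q_{\delta,\pi}$ does not tend to zero, either for the noise $\nu_\delta$ or for zero noise.*

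*Proof.* Let $e_\delta(\pi)$ be the larger of the two errors. It is continuous in $\pi$, by the joint continuity of (9) and the weak continuity of $Q_\delta$. Assume that $e_\delta(\pi)\to0$ for all $\pi\in\mathcal P$. We verify the hypothesis of Lemma 2, which then contradicts Baire's theorem.

Let $p$ be simple with $w(p)>0$, and let $r\le1/4$ satisfy $\|a\|+r\le1$ for all atoms. Draw $a\sim p^\circ$ and, independently, $h$ uniformly from $\mathcal H$. Then draw $\tilde y\sim Q_\delta(A(a+h),\cdot)$. The log-likelihood $\ell(x)=-\frac12|\tilde y-A_Mx|_t^2$ satisfies
$$\ell\Big(\frac{x+x'}2\Big)=\frac{\ell(x)+\ell(x')}2+\frac18|A_M(x-x')|_t^2.\tag{15}$$

*Step 1: the other atoms are less likely.* Condition on $a$, let $a'\ne a$ be an atom of $p$, and put $b=(a+a')/2$. For the uniform prior on $\{a,b\}$, the reconstruction from $A(a+h)$ differs from $a$ by $b-a$ times the average posterior mass of $b$. The error for this prior tends to zero by assumption. So $\ell(b)\le\ell(a)$ with probability tending to one.

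Put $D=|A_M(a'-a)|_t$. On this event, (15) gives $\ell(a')-\ell(a)\le-D^2/4$, and therefore
$$\ell(a'+h)-\ell(a+h)=\ell(a')-\ell(a)-\langle A_M(a'-a),A_Mh\rangle_t\le-D^2/4+HD.$$
Since $H^2t_n\to0$ for each $n$, we have $D/H\to\infty$. There are finitely many atoms, so with probability tending to one,
$$\max_{a'}\ell(a'+\vartheta h)=\ell(a+\vartheta h)\qquad\text{for }\vartheta\in\{0,1\}.$$

*Step 2: the midpoint is much more likely.* By (15),
$$\ell(a+h/2)\ge\min\{\ell(a),\ell(a+h)\}+H^2/8.$$
So for all small $\delta$ there is a deterministic $\vartheta\in\{0,1\}$ for which the event
$$\ell(a+h/2)\ge\max_{a'}\ell(a'+\vartheta h)+H^2/8\tag{16}$$
has probability at least $1/3$. Fix such a $\delta<r$ with $\max_{\mathcal H}\|h\|\le r$ and $rp_{\min}e^{H^2/16}\ge1$.

*Step 3: the perturbed prior.* Let $\omega$ be the law of $a+h/2+\frac14u_{M+1}$, which is supported in $B$.

- If $\vartheta=0$, take $\pi=(1-r)p+r\omega$. Regard $a$ as the ground truth and $Ah\sim\nu_\delta$ as the noise.
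- If $\vartheta=1$, choose $h^*$ such that (16) has conditional probability at least $1/3$ given $h=h^*$, and condition on this value from now on. Take $\pi=(1-r)p(\cdot-h^*)+r\omega$. Regard $a+h^*$ as the ground truth, with zero noise.

In both cases $W_1(\pi,p)\le3r$, and the ground truths considered form a mixture component of $\pi$ of weight $(1-r)w(p)$.

On the event (16), the posterior odds of $r\omega$ against the rest of $\pi$ are at least $rp_{\min}e^{H^2/8}/\#\mathcal H\ge1$. Hence $\langle F_{\delta,\pi}(\tilde y),u_{M+1}\rangle\ge1/8$ on this event. This coefficient is always nonnegative, so its mean is at least $1/24$. The ground truth has coefficient zero, and Jensen's inequality gives
$$e_\delta(\pi)\ge(1-r)\,w(p)/24^2\ge w(p)/768.$$
This is the hypothesis of Lemma 2. ∎

### 5.3 The exact condition

**Theorem 4 (Convergence for arbitrary architectures).** *The following are equivalent.*

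1. *There is $L\ge1$ such that*
$$\limsup_{\delta\to0}\sum_{n:\ \sigma_n^2>Lt_n}\frac{d_n}{t_n}<\infty.\tag{17}$$
2. *There is a pre-processing with the following property. For every $\pi\in\mathcal P$ and all Borel maps $F_\delta:\mathbb R^M\to B$ whose training loss*
$$\mathcal E_\delta=\mathbb E_{x\sim\pi,\,\eta}\|F_\delta(A_Mx+\eta)-x\|^2$$
*tends to zero, the family $F_\delta^Q$ is a regularization that is convergent over $\pi$.*
3. *There is a pre-processing for which $F^Q_{\delta,\pi}$ is convergent over $\pi$ for every $\pi\in\mathcal P$.*

*If (17) holds, the pre-processing (13) works in statements 2 and 3.*

*Proof.* Assume (17). The maps $\bar F_\delta$ are continuous by Lemma 4. Since the squared error is at most $4$, inequality (14) with $z=x$ bounds the quantity in (1) by
$$e^s\mathcal E_\delta+\frac{4(\kappa_L+L)}s.$$
Letting $\delta\to0$ and then $s\to\infty$ proves statement 2.

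For $N\le M$, the training loss of the minimizer $F_{\delta,\pi}$ is at most that of the pseudo-inverse truncated at $N$, which is
$$\sum_{n\le N}t_n/\sigma_n^2+\sum_{n>N}\Pi_n.$$
Letting $\delta\to0$ and then $N\to\infty$ shows that it vanishes. So statement 2 implies statement 3.

Finally, suppose that (17) fails for every $L$. For $j\ge4$ put $L=j^4$ and $H=j$. Choose $\delta<1/j$ with $\kappa_L\ge j^2$ and $t_n\le j^{-3}$ for $n\le j$. Let $\mathcal H=\{h,-h\}$ with
$$h=\frac{j}{\sqrt{\kappa_L}}\sum_{n\in I_L}\frac{\sqrt{d_n}}{\sigma_n}\,u_n.$$
Then $|A_Mh|_t=j$ and $\|h\|^2\le j^2/L=j^{-2}$, and $H^2t_n\le1/j$ for $n\le j$. The uniform distribution on $\{\pm Ah\}$ lies in $\Phi_\delta$, and so does zero noise. By Lemma 5, statement 3 fails. ∎

Statement 2 does not depend on how $F_\delta$ was obtained. Taking point masses for $\pi$, it gives convergence at every $x\in B$ at which $F_\delta$ converges under its own training noise. By (14), the order of the error is preserved in probability.

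**Remark 2.** Boundedness is inessential for sufficiency, and null-space components can be included. Let $\pi$ be any prior on $X$ with finite second moment, and let $\varphi\in L^2(\pi;X)$ be a target, for instance $\varphi(x)=x$ or $\varphi(x)=\mathbb E[x\mid Ax]$. Suppose that Borel maps $F_\delta:\mathbb R^M\to X$ satisfy $\mathcal E_\delta=\mathbb E\|F_\delta(A_Mx+\eta)-\varphi(x)\|^2\to0$.

Project the values of $F_\delta$ onto the ball of radius $\rho$ before forming (13). The projection is nonexpansive, so (14), with $z$ the projection of $\varphi(x)$, gives
$$\sup_{\nu\in\Phi_\delta}\mathbb E\|\bar F_\delta(Ax+\epsilon)-\varphi(x)\|^2\le2e^s\mathcal E_\delta+\frac{8\rho^2}{s}\big(\kappa_L+L\,\mathbb E\|x\|^2\big)+2\,\mathbb E(\|\varphi(x)\|-\rho)_+^2 .$$
Under (17), this tends to zero if $\rho=s^{1/4}$ and $s\to\infty$ so slowly that $e^s\mathcal E_\delta\to0$.

The necessity proof above uses correlated noise, which the noise level of [5] permits. Correlation is not the source of the obstruction.

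**Corollary 1.** *Let the training noise be white of level $\tau=\tau(\delta)$. Suppose that statement 3 of Theorem 4 holds with $\Phi_\delta$ replaced by the class of centered noise with uncorrelated coefficients of variance at most $\delta^2$. Then $\tau/\delta\to\infty$. If $\sigma_n\asymp n^{-\alpha}$ with $\alpha>0$, then*
$$\delta^2=O\big(\tau^{2+1/\alpha}\,|\log\tau|^{1+1/\alpha}\big).$$

*Proof.* For integers $m=m(\delta)\to\infty$, put $H^2=16\log(2m)$ and
$$\mathcal H=\{\pm H\tau u_n/\sigma_n\mid n\le m\}.$$
If $H\tau/\sigma_m\to0$, then eventually $m\le M$, and the hypotheses of Lemma 5 hold along every sequence $\delta\to0$. The noise $\nu_\delta$ has uncorrelated coefficients of variance at most $H^2\tau^2/m$. By Lemma 5 it must eventually lie outside the class, so
$$m\,\delta^2<16\,\tau^2\log(2m)\qquad\text{for all small }\delta.$$
A slowly growing $m$ proves the first claim, and $m=\lfloor(\tau|\log\tau|)^{-1/\alpha}\rfloor$ proves the second. ∎

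## 6 Comparison of the architectures

Table 1 collects the conditions for convergence over all priors. The fourth column refers to the standard class and $\sigma_n\asymp n^{-\alpha}$, with white training noise of level $\tau$ in the first and last rows.

| Architecture | Training noise | Exact condition | Polynomial decay | Description |
|---|---|---|---|---|
| Linear spectral | finite variances | (3) | $\tau\gtrsim\delta$ | Section 3.1 |
| Nonlinear spectral | density $f$, scale $\delta$ | (5) | at least Cauchy tails | Section 3.2 |
| Unconstrained | Assumption 2 | never | never | Section 4 |
| Arbitrary, with pre-processing | Gaussian | (17) | $\tau\gtrsim\delta^{2\alpha/(2\alpha+1)}$ | Section 5 |

*Table 1: Convergence conditions for the four settings.*

For the first row, $\delta=O(\tau)$ makes $J_L$ empty for large $L$. Conversely, if $\delta^2>2L\tau^2$, then $J_L$ contains all $n$ with $\sigma_n\ge\tau$, and the largest of these contributes a term of order $\delta^2/\tau^2$ to (3). For the last row, $\kappa_L\asymp\delta^2\tau^{-2-1/\alpha}$ for each fixed $L$.

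For the two-dimensional Radon transform, where $\alpha=1/4$, the required training level therefore rises from $\delta$ to $\delta^{1/3}$. For every compact $A$ and the standard class, (17) can be met by white noise whose level tends to zero slowly enough.

## 7 Conclusion

In the linear spectral model, the variance domination of [5] can be relaxed to the exact condition (3). Beyond that model it no longer suffices. Nonlinear filters trained at scale $\delta$ need heavy-tailed training noise, and the unconstrained minimizer generically fails on exact data. For Gaussian training noise, a convergence theorem for all architectures holds after pre-processing, precisely under (17).

These results concern expected training losses and do not address finite samples. The negative results exclude guarantees for all priors, so additional structure of a particular prior may permit weaker training noise. For uncorrelated problem noise and polynomially decaying singular values, Theorem 4 and Corollary 1 determine the threshold only up to a logarithmic factor.
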